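# Heavy Tails and Staircase Recovery by the Fused Lasso on a Grid

Claude

*Autonomous unpublished manuscript*

On the line, the fused lasso recovers a staircase block of $n$ points with probability $1/n$ in the limit of large jumps, whatever the continuous law of the i.i.d. errors. This note asks what becomes of that law for a cubic block of $n$ points in a grid of dimension $d\ge2$. For i.i.d. symmetric continuous errors with $\mathbb P(|\epsilon|>x)\sim c_0x^{-\alpha}$, we show that the large-jump recovery probability is $n^{-\max(\alpha,1)+o(1)}$, and we find its asymptotic constant when $\alpha\ne1,2$. Thus heavier tails help. For $\alpha>1$, $\alpha\neq2$, recovery in this regime is caused by a single outlier at a corner of the block, and conditionally on recovery the fitted level is inconsistent.

## 1 Introduction

Let $G$ be a finite box in $\mathbb Z^d$, with edges oriented as $(u,v)$, $v=u+e_k$. We observe

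$$Y_z=\mu^0_z+\epsilon_z,\qquad z\in G.$$

Throughout, the errors are i.i.d. and symmetric, with a continuous distribution function. The fused lasso estimator is

$$\widehat\mu=\operatorname{argmin}_{\mu}\ \frac12\|Y-\mu\|^2+\lambda\sum_{(u,v)}|\mu_v-\mu_u|.\tag{1}$$

Let $B$ be a cube of side $b\ge2$ that lies in $G$ together with its neighbors, and set $n=b^d$. We call $B$ a *staircase block* if $\mu^0$ is constant on $B$ and $\mu^0_v-\mu^0_u\ge\delta>0$ on every edge with exactly one endpoint in $B$. The interior blocks of $\mu^0_z=\delta\sum_k\lceil z_k/b\rceil$ are examples. *Perfect sign recovery on $B$* is the event

$$\mathcal R=\left\{\text{for some }\lambda>0,\ \ \mathrm{sgn}(\widehat\mu_v-\widehat\mu_u)=\mathrm{sgn}(\mu^0_v-\mu^0_u)\text{ on all edges meeting }B\right\}.$$

For $d=1$, the staircase obstruction was identified by Qian and Jia (2012) and Rojas and Wahlberg (2014). Rinaldo (n.d.) used a theorem of Andersen (1953) to show that the KKT conditions hold on such a block with probability exactly $1/b$, regardless of $\lambda$ and of the Gaussian noise level. Andersen's theorem does not even require Gaussian errors. We ask whether the recovery probability is still distribution-free when $d\ge2$ and, if it is not, which errors are favorable. Theorem 3.1 answers this for errors with all moments finite and for errors with

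$$\mathbb P(|\epsilon_z|>x)\sim c_0x^{-\alpha},\qquad x\to\infty,\quad c_0,\alpha>0.\tag{2}$$

The closest work on grids assumes Gaussian errors. Sharpnack et al. (2012) give conditions for pattern recovery on graphs, and Zhang (2026) bounds the error of (1) near the sides and corners of planar blocks. Our probability turns out to be the probability that an isotonic regression of pure noise is constant, a level probability in the sense of Robertson et al. (1988). For Gaussian errors, Proposition 2 of Han et al. (2019) and Gaussian concentration show that it decays faster than any power of $n$. The multidimensional versions of Andersen's theorem in Kabluchko and Tarasov (2026) concern vector-valued steps in one-dimensional time, and they remain distribution-free. We know of no earlier asymptotic formula for the probability studied here.

## 2 The Solution on a Staircase Block

Identify $B$ with $[b]^d=\{1,\dots,b\}^d$, ordered coordinatewise, and let $o$ and $o'$ be its smallest and largest points. A *lower set* contains every point below any of its points, and *upper sets* are defined likewise. Write $\epsilon(A)=\sum_{z\in A}\epsilon_z$, $S=\epsilon(B)$ and $\overline\epsilon=S/n$. Define

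$$\mathcal C=\{\epsilon(L)\ge\overline\epsilon\,|L|\text{ for all lower sets }L\subset B\},\qquad p_n=\mathbb P(\mathcal C).$$

Equivalently, $\mathcal C$ says that $\epsilon(U)\le\overline\epsilon|U|$ for all upper sets $U$.

**Lemma 2.1.** *We have $\mathcal R\subset\mathcal C$, and any $\lambda$ that achieves $\mathcal R$ gives $\widehat\mu=\mu^0+\overline\epsilon$ on $B$. Conversely, $\mathcal C\cap\{\delta>(4d+2)Z\}\subset\mathcal R$, where $Z$ is the sum of $|\epsilon_z|$ over $B$ and its neighbors.*

*Proof.* Suppose that the signs are correct on the edges entering and leaving $B$. Near $\widehat\mu$, their penalty is then affine in $\theta=\mu|_B$. By telescoping along lattice lines, its linear part is $-\lambda\sum(\theta_v-\theta_u)$, summed over the edges inside $B$. By convexity, $\widehat\mu|_B$ minimizes

$$\frac12\|Y|_B-\theta\|^2+2\lambda\sum_{(u,v)\text{ in }B}(\theta_u-\theta_v)_+ .$$

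This is a grid version of the nearly isotonic regression of Tibshirani et al. (2011).

A constant $a$ is the minimizer if and only if $\langle Y|_B-a,\theta\rangle\le2\lambda\sum(\theta_u-\theta_v)_+$ for all $\theta$. Constant vectors $\theta$ force $a$ to be the mean of $Y|_B$. Decomposing $\theta$ into its level sets, the condition becomes

$$\epsilon(A)-\overline\epsilon|A|\le2\lambda\,\#\{(u,v):u\in A,\ v\in B\setminus A\}\quad\text{for all }A\subset B.\tag{3}$$

The right side vanishes exactly for upper sets. This proves the first assertion.

For the converse, take $\lambda=Z$. The KKT conditions give $|\widehat\mu_z-Y_z|\le2d\lambda$, so the boundary signs are correct. Condition (3) holds for upper sets by $\mathcal C$, and for all other sets because its left side is at most $2Z$. ∎

Thus $\mathbb P(\mathcal R)\le p_n$ for every $\delta$, and $\mathbb P(\mathcal R)\to p_n$ as $\delta\to\infty$. Under (2), a union bound gives $\mathbb P(\mathcal C\setminus\mathcal R)=O(n^{-\alpha-2})$ whenever $\delta\ge n^{2+3/\alpha}$.

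We will use three elementary facts. First, list $B$ so that every initial segment is a lower set. Almost surely, exactly one cyclic shift of the listed errors has its $k$-th partial sum at least $k\overline\epsilon$ for every $k$. This is the usual proof of Andersen's formula. Since shifts preserve $S$,

$$\mathbb P(\mathcal C,\ S\in I)\le\mathbb P(S\in I)/n\quad\text{for every interval }I,\tag{4}$$

with equality when $d=1$. In particular $p_n\le1/n$.

Second, reflecting $B$ through its center and negating the errors preserves $\mathcal C$. Hence $p_n=2\,\mathbb P(\mathcal C,\ S>0)$.

Third, let $S'=S-\epsilon_o$, and let $M_n$ be the largest average of $\epsilon$ over a nonempty upper set other than $B$. Both are independent of $\epsilon_o$, and

$$\mathcal C=\{\epsilon_o\ge nM_n-S'\}.\tag{5}$$

## 3 Perfect Sign Recovery

The limits involve two random variables. Extend the errors to the orthant $\{1,2,\dots\}^d$ and set

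$$M=\sup_L\ \epsilon(L)/|L|,$$

where $L$ ranges over its finite nonempty lower sets. For $\alpha<1$, let $W$ be the signed measure with masses $x_i$ at points $z_i$, where $(z_i,x_i)$ is a Poisson process on $[0,1]^d\times\mathbb R$ with intensity $dz\,\frac\alpha2|x|^{-1-\alpha}dx$. Set

$$T=\sup_U\frac{W(U)_+}{\mathrm{vol}(U)}-W([0,1]^d)\ge0,$$

where $U$ ranges over upper sets of positive volume.

**Theorem 3.1.** *Fix $d\ge2$ and a symmetric continuous error law, and let $b\to\infty$.*

1. *If (2) holds with $\alpha<1$, then $np_n\to\mathbb E\,T^{-\alpha}\in(0,1)$.*

2. *If (2) holds with $\alpha>1$, $\alpha\ne2$, then*
$$n^\alpha p_n\to c_0\,\mathbb E\,M^{-\alpha}\in(0,\infty),$$
*and for every $\rho\ge0$,*
$$\mathbb P(|\overline\epsilon|>\rho\mid\mathcal C)\to\frac{\mathbb E(M\vee\rho)^{-\alpha}}{\mathbb E\,M^{-\alpha}}.$$
*Let $\epsilon_*$ be $\epsilon_o$ if $S>0$ and $\epsilon_{o'}$ otherwise. Conditionally on $\mathcal C$, $\epsilon_*/S\to1$ in probability.*

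3. *If (2) holds with $\alpha\in\{1,2\}$, then $p_n=n^{-\alpha+o(1)}$.*

4. *If all moments are finite, then $p_n=O(n^{-N})$ for every $N$.*

By Lemma 2.1, parts 1–3 also hold with $\mathcal R$ in place of $\mathcal C$ when $\delta\ge n^{2+3/\alpha}$.

Below, $\overline F(x)=\mathbb P(\epsilon_o>x)$. Positive constants $c,C$ may depend on $d$, the error law and fixed auxiliary exponents. Dependence on the cutoffs $\rho,\eta,u$ is shown by a subscript.

### Errors with Infinite Mean

Let $\alpha<1$. Put $a_n=(c_0n)^{1/\alpha}$ and $T_n=(n(M_n)_+-S')/a_n$. We first show that $T_n\to T$ in distribution.

Let $v(z)$ be the size of the smallest upper set containing $z$. For $\nu<1$,

$$\sum_{z\in B}(n/v(z))^\nu=\Big(\sum_{j\le b}(b/j)^\nu\Big)^d\le Cn.\tag{6}$$

Deleting the errors with $|\epsilon_z|\le\eta a_n$ changes $T_n$ by at most

$$\frac2{a_n}\sum_z\frac n{v(z)}|\epsilon_z|\mathbf 1\{|\epsilon_z|\le\eta a_n\}.$$

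For $\alpha<\nu<1$, subadditivity of $x^\nu$ and (6) bound the $\nu$-th moment of this quantity by $C\eta^{\nu-\alpha}$. The same bound holds for the small masses of $W$. In particular $T<\infty$.

The remaining points $(z/b,\epsilon_z/a_n)$ converge in distribution to the finitely many Poisson points with $|x_i|>\eta$. For a finite configuration it suffices to maximize over the upper sets generated by subsets of its points. That maximum is continuous at configurations in general position. Letting $\eta\to0$ proves the claim.

By (5), it follows that for each $\eta>0$,

$$n\,\mathbb P(\mathcal C,\ S>0,\ \epsilon_o>\eta a_n)=n\,\mathbb E\,\overline F\big(a_n(T_n\vee\eta)\big)\to\tfrac12\mathbb E(T\vee\eta)^{-\alpha}.\tag{7}$$

Next we rule out small corner values. Fix $\rho>0$ and put $t=\rho a_n/n$. On $\mathcal C\cap\{S>\rho a_n\}$, the $k$-th partial sum of the listing used for (4) is at least $tk$ for every $k$. Condition on $\epsilon_o=x\ge t$, and call the subsequent errors $\epsilon_1,\epsilon_2,\dots$, continued as an infinite i.i.d. sequence.

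Choose $\eta_0=\eta_0(\rho)$ so small that $\xi_i=(\epsilon_i)_+\mathbf 1\{\epsilon_i\le\eta_0a_n\}$ has mean at most $t/2$. Let $\tau$ be the first $j$ with $x+\sum_{i\le j}(\xi_i-t)<0$. Wald's identity gives $\mathbb E\tau\le4x/t$. The constraints require either $\tau\ge n$ or an error above $\eta_0a_n$ at some time $i\le\tau$. This has probability at most

$$\mathbb E\tau\,\big(1/n+\overline F(\eta_0a_n)\big)\le C_\rho\,x/a_n.$$

Integrating over $t\le x\le\eta a_n$ and using (4), we obtain

$$n\,\mathbb P(\mathcal C,\ S>0,\ \epsilon_o\le\eta a_n)\le\mathbb P(|S|\le\rho a_n)+C_\rho\eta^{1-\alpha}.$$

The limit law of $S/a_n$ is continuous. Let $n\to\infty$, then $\eta\to0$, then $\rho\to0$. With (7), this gives $np_n\to\mathbb ET^{-\alpha}>0$.

The argument also applies when $d=1$, where the limit is $1$. Projecting $W$ on the first axis couples the two cases so that $T$ is at least its one-dimensional version. The inequality is strict when one positive mass in $[1/3,2/3]^d$ is large enough relative to the rest of the configuration, which has positive probability. So the limit is below $1$ for $d\ge2$, and part 1 is proved.

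If $\alpha=1$, use $nM_n-S'\le2\sum_z(n/v(z))|\epsilon_z|$. By (6), for every $\nu<1$ the right side is at most $Cn^{1/\nu}$ with probability at least $1/2$. Then (5) and (4) give $cn^{-1/\nu}\le p_n\le1/n$. This is part 3 for $\alpha=1$.

Thus, **for $\alpha<1$ the one-dimensional law survives up to a constant that depends only on $\alpha$ and $d$.**

### Errors with Finite Mean

Now let $\alpha>1$, $s=\min(\alpha,2)$ and $\gamma=1-1/s$. For real $t$, define

$$q(r,t)=\mathbb P\big(\epsilon(L)\ge t|L|\text{ for all lower sets }L\subset[r]^d\big),\qquad q(0,t)=1.$$

This is nonincreasing in both arguments. The following estimates are proved in Section 5.

**Proposition 3.2.** *Let $d\ge2$, $V=r^d$ and $0<t\le1$, and assume (2) with $\alpha>1$.*

*(a) For every $0<\beta<\alpha/s$, we have $q(r,-t)\le C\min(V,t^{-1/\gamma})^{-\beta}$. If instead all moments are finite, this holds with $\gamma=1/2$ and every $\beta>0$.*

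*(b) If $\alpha\le2$, $\zeta>0$ and $t\ge V^{-\gamma+\zeta}$, then $q(r,t)\le Ct^{-\zeta}(tV)^{-\alpha}$.*

*(c) If $\alpha>2$ and $t\ge V^{-1/2}$, then*

$$q(r,t)\le C(tV)^{-\alpha},\qquad q(r,-t)\le C\big(t/\ell(t)\big)^\alpha,$$

*where $\ell(t)=1+\min\{\log(1/t),\log(t\sqrt V)\}$. Moreover, $q(r,-u/\sqrt V)=o(V^{-\alpha/2})$ for each fixed $u\ge1$.*

We treat large and small values of $\overline\epsilon$ separately.

*Large values of $\overline\epsilon$.* We claim that for every $\alpha>1$ and $\rho>0$,

$$n^\alpha\,\mathbb P(\mathcal C,\ \overline\epsilon>\rho)\to\frac{c_0}2\,\mathbb E(M\vee\rho)^{-\alpha}>0.\tag{8}$$

Fix a small $\eta<\rho$. By (5),

$$\mathbb P(\mathcal C,\ \overline\epsilon>\rho,\ \epsilon_o>\eta n)=\mathbb E\,\overline F\Big(n\max\{(M_n\vee\rho)-S'/n,\ \eta\}\Big).$$

Here $M_n\to M$ in distribution and $S'/n\to0$ in probability. By bounded convergence, this term gives the limit in (8).

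Write $\|z\|=\max_kz_k$. The remaining probability is at most

$$\mathbb P\big(S>\rho n,\ \max_B\epsilon\le\eta n\big)+\overline F(\eta n)\sum_{z\ne o}\mathbb P\big(\epsilon(L)\ge\rho|L|\text{ for all lower }L\subset B\setminus\{z\}\big).$$

For $\eta$ small, the first term is $o(n^{-\alpha})$ by (13) below. The summand at $z$ is at most $q(\|z\|-1,\rho)\le C_\rho\|z\|^{-d\alpha}$, which is summable over the orthant. Each summand also tends to zero, because $z\ne o$ lies outside some face $\{w_k=1\}$, and that face is a lower set of $b^{d-1}$ points. So the second term is $o(n^{-\alpha})$ too.

For positivity in (8), we check that $M<\infty$. Partition the orthant into products of the intervals $\{1\}$ and $(2^{j-1},2^j]$, $j\ge1$. For $1<\nu<s$, the von Bahr–Esseen inequality shows that the average of $|\epsilon|$ over a cell $Q$ exceeds $\mathbb E|\epsilon_o|+1$ with probability at most $C|Q|^{1-\nu}$. This is summable, so these averages are almost surely bounded. The cells meeting a lower set $L$ lie in $\{z:\lceil z/2\rceil\in L\}$, which has $2^d|L|$ points. Hence $M<\infty$.

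*Small values of $\overline\epsilon$.* We claim that for $\alpha\ne2$,

$$\lim_{\rho\to0}\limsup_{n\to\infty}\ n^\alpha\,\mathbb P(\mathcal C,\ 0<\overline\epsilon\le\rho)=0.\tag{9}$$

Let $r=\lfloor b/2\rfloor$, so that $V\asymp n$. On $\mathcal C\cap\{t\le\overline\epsilon\le2t\}$, lower sets have averages at least $t$ and upper sets have averages at most $2t$. Apply this in the two disjoint subcubes of side $r$ at $o$ and $o'$. For $t_0>0$ and $\rho\le1/2$, we get

$$\mathbb P(\mathcal C,\ 0<\overline\epsilon\le\rho)\le q(r,-t_0)^2+\sum_{t=2^jt_0\le\rho,\ j\ge0}q(r,t)\,q(r,-2t).\tag{10}$$

If $\alpha\le2$, take $t_0=V^{-\gamma+\zeta}$ and $\beta=1-\zeta$, with $\zeta$ small. By (a) and (b), the right side of (10) is at most

$$CV^{-2\beta(1-\zeta/\gamma)}+CV^{-\alpha}\sum_tt^{\beta/\gamma-\alpha-\zeta}.$$

For $\alpha<2$ we have $1/\gamma>\alpha$, so this is $o(n^{-\alpha})+C\rho^cn^{-\alpha}$. For $\alpha=2$ it is $O(n^{-2+O(\zeta)})$, which together with (8) completes part 3.

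If $\alpha>2$, take $t_0=u/\sqrt V$ with $u\ge2$. By (c), the right side of (10) is at most

$$o(n^{-\alpha})+Cn^{-\alpha}\sum_t\ell(2t)^{-\alpha}\le o(n^{-\alpha})+Cn^{-\alpha}\Big[(\log u)^{1-\alpha}+(\log(1/\rho))^{1-\alpha}\Big].$$

Since $u$ is arbitrary, (9) follows.

The law of large numbers gives $M\ge0$. Thus (8), (9) and monotone convergence show that $\mathbb EM^{-\alpha}<\infty$. With the reflection symmetry, they give both limits in part 2. Finally, independence gives $\mathbb P(\epsilon_o>\eta n,\ |S'|>\eta'n)=o(n^{-\alpha})$ for all $\eta,\eta'>0$. Combined with (9) and the proof of (8), this yields $\epsilon_*/S\to1$.

The limiting conditional law of $|\overline\epsilon|$ has no mass at zero. Thus, **for $\alpha>1$, $\alpha\ne2$ and large jumps, the fitted level is inconsistent conditionally on perfect sign recovery.** On the line, by contrast, equality in (4) makes $\mathcal C$ independent of $\overline\epsilon$.

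### Errors with All Moments Finite

With $r=\lfloor b/2\rfloor$, we have $p_n\le\mathbb P(|\overline\epsilon|>n^{-1/4})+q(r,-n^{-1/4})$. Both terms decay faster than any power of $n$, by (11) below and Proposition 3.2(a). This proves part 4. ∎

## 4 Discussion

The distribution-free staircase law does not extend to any dimension $d\ge2$. Under (2) with $\alpha>1$, $\alpha\neq2$, the likeliest way to satisfy all the constraints is one error of order $n$ at an extreme corner. This resembles the single early jump of a heavy-tailed walk with negative drift that is conditioned to stay positive (Durrett, 1980; Doney, 1989). Here no drift is imposed: the outlier creates it by moving $\overline\epsilon$.

For $\alpha>2$, two errors of order $\sqrt n$ at opposite corners also have probability of order $n^{-\alpha}$. Excluding such configurations is the purpose of the logarithm and the $o(\cdot)$ estimate in Proposition 3.2(c).

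For a signal with $J$ disjoint staircase blocks of side $b$, the probability of recovering all signs is at most $p_n^J$, for any jump sizes. We have not determined exact asymptotics at $\alpha=1,2$, nor the smallest $\delta$ for which $\mathbb P(\mathcal R)\sim p_n$.

## 5 Appendix: The Persistence Estimates

### Sums of the Errors

Let $S_m$ be a sum of $m$ errors, and let $X_m$ be the largest of them. For $\nu<\alpha$ and $w\ge1$,

$$\mathbb P(|S_m|>wm^{1/s})\le C\log(em)\,w^{-\nu}.\tag{11}$$

For $\alpha\le2$, this follows by truncating at $wm^{1/s}$ and applying Chebyshev's inequality. For $\alpha>2$, it follows from the Marcinkiewicz–Zygmund inequality. The stable and Gaussian limit theorems, with the absence of atoms, give

$$\lim_{w\to0}\ \sup_m\ \mathbb P(|S_m|\le wm^{1/s})=0.\tag{12}$$

When all moments are finite, both statements hold with $s=2$ and any $\nu$.

For $1<\nu<s$, $x>0$ and $y^\nu\ge m$,

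$$\mathbb P(S_m\ge x,\ X_m\le y)\le C(m/y^\nu)^{x/(2y)}.\tag{13}$$

Indeed, $\mathbb Ee^{\theta(\epsilon_o\wedge y)}\le1+C\theta^\nu e^{\theta y}$ for $\theta\ge0$. Chernoff's bound with $e^{2\theta y}=y^\nu/m$ gives (13).

We also use the Fuk–Nagaev inequality (Nagaev, 1979, Section 1). For independent centered variables $\xi_i\le y$ and $\nu\ge2$, it states that

$$\mathbb P\Big(\sum\xi_i\ge x\Big)\le\exp\Big(-\frac{c_\nu x^2}{\sum\mathbb E\xi_i^2}\Big)+\Big(\frac{C_\nu\sum\mathbb E|\xi_i|^\nu}{xy^{\nu-1}}\Big)^{c_\nu x/y}.$$

Apply it to the centered versions of $\epsilon_z\wedge y$. For $2<\nu<\alpha$ and $x\ge y\ge1$, this yields

$$\mathbb P(S_m\ge x,\ X_m\le y)\le e^{-cx^2/m}+(Cm/y^\nu)^{cx/y}.\tag{14}$$

Given an integer $R\ge2$ and $x\in\{0,1,\dots\}^d$, put $|x|=\sum_kx_k$ and define the sets of lattice points

$$Q_x=\prod_k(R^{x_k-1},R^{x_k}],\qquad L_x=\bigcup_{y\le x}Q_y.$$

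Then $L_x$ is a lower set of size $R^{|x|}$, and $|Q_x|\ge2^{-d}R^{|x|}$.

### Proof of Proposition 3.2(a)

The proof uses the fact, familiar from the Brownian sheet (Csáki et al., 2000), that boxes of different aspect ratios supply far more than $\log r$ constraints.

By monotonicity, it suffices to treat $t=r^{-d\gamma}$ and large $r$. Take $R=\lceil\exp((\log r)^{1/4})\rceil$ and $J=\lfloor\log r/\log R\rfloor$. Then $R^J=r^{1-o(1)}$ and $J^d=R^{o(1)}$. Since $d\ge2$, we also have $J^d/\log r\to\infty$.

Choose $\nu<\alpha$, a small $\zeta\in(0,\gamma)$ and $\beta_1,\beta_2$ such that

$$\frac\beta{1-2\zeta}<\beta_1<\beta_2<\nu\Big(\frac1s-2\zeta\Big).$$

Call $x\in\{0,\dots,J\}^d$ *dominant* if

$$|\epsilon(Q_x)|>t|L_x|+\sum_{y\le x,\ y\ne x}|\epsilon(Q_y)|.$$

The event defining $q(r,-t)$ forces every dominant cell to have a positive sum. Given their absolute values, the cell sums have independent uniform signs. It therefore suffices to find $cJ^d$ dominant cells outside an event of probability $O(r^{-d\beta})$.

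Let $w_x=|\epsilon(Q_x)|R^{-|x|/s}$. Let $E_y$ be the largest integer $j\ge1$ with $w_y\ge R^{j/s-2\zeta}$, or $0$ if there is none. By (11), $\mathbb P(E_y\ge j)\le R^{-\beta_2j}$. Independence then gives $\mathbb E\prod_yR^{\beta_1E_y}\le2$. Hence, outside an event of probability $O(r^{-d\beta})$,

$$\sum_yE_y<(1-2\zeta)dJ.\tag{15}$$

Call an integer *free* if it lies in none of the intervals $(|y|,|y|+E_y]$. Under (15), at least $\zeta dJ-1$ integers in $[\zeta dJ/2,(1-\zeta/2)dJ]$ are free. Each is the value of $|x|$ for at least $cJ^{d-1}$ indices. This gives at least $c_1J^d$ indices $x$ for which $|x|<dJ$ is free.

By (12), $\mathbb P(w_x<R^{-\zeta})=o(1)$ uniformly in $x$. So, outside an event of probability $e^{-J^d}$, fewer than $c_1J^d/2$ cells in total satisfy $w_x<R^{-\zeta}$.

It remains to check that $x$ is dominant whenever $|x|<dJ$ is free and $w_x\ge R^{-\zeta}$. We have $t|L_x|\le R^{|x|/s-\gamma}$. If $x$ were not dominant, some $y\le x$, $y\ne x$, would satisfy

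$$|\epsilon(Q_y)|\ge(J+1)^{-d}(R^{-\zeta}-R^{-\gamma})R^{|x|/s}\ge R^{|x|/s-2\zeta}.$$

Then $E_y\ge|x|-|y|$, so $|x|$ would not be free. ∎

### Removing the Largest Error

For a nonempty lower set $D\subset[r]^d$ and a real drift $h$, define

$$f(K)=f(K;h,D)=\mathbb P\big(\max_D\epsilon\le K,\ \ \epsilon(L)\ge h|L|-K\text{ for all lower }L\subset D\big).$$

This is nondecreasing in $K$ and nonincreasing in $h$ and $D$. Fix $K_0\ge1$ with $\mathbb P(0\le\epsilon_o\le K_0)\ge1/4$. Sums over $K$ run through $K_0,2K_0,4K_0,\dots$.

**Lemma 5.1.** *For $0<\zeta<1$,*

$$q(r,h)\le CH\sum_KK^{-\alpha}f(K)^\zeta,\qquad\text{where } H=\sum_{z\in D}q(\|z\|-1,h)^{1-\zeta}\ge1.$$

*Proof.* The case $\max_D\epsilon\le K_0$ contributes at most $f(K_0)$. Otherwise the maximum is attained at some $z$ and lies in some interval $(K/2,K]$.

The errors other than $\epsilon_z$ then satisfy two conditions. First, they obey the constraints in $[\|z\|-1]^d$. Second, replacing $\epsilon_z$ by any value in $[0,K]$ produces the event defining $f(K)$. The second condition has probability at most $4f(K)$. So the pair $(z,K)$ contributes at most

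$$\overline F(K/2)\min\{q(\|z\|-1,h),\ 4f(K)\}.$$

Now use $\min(x,y)\le x^{1-\zeta}y^\zeta$ and sum. ∎

### Proof of Proposition 3.2(b)

We may assume that $\zeta<\gamma/2$ and $\alpha(1-\zeta)\ge(1+\alpha)/2$. Apply Lemma 5.1 with $h=t$ and $D=[r]^d$, and write $H=H_r$.

Since $tV\ge V^{1/s+\zeta}$, we can use (13) with $\nu$ close to $s$, $x=tV/2$ and $y=tV/N$. For a large constant $N$, it gives $f(tV/N)\le CV^{-\alpha/\zeta}$. Therefore

$$q(r,t)\le CH_r(tV)^{-\alpha}.\tag{16}$$

Let $m_0=\lceil t^{-A}\rceil$, where $A$ is large and depends only on $\alpha$. For $m\ge m_0$, (16) applies with $r=m$. Since $H_m\ge1$, it gives

$$H_{m+1}\le H_m\left(1+Cm^{d-1}(tm^d)^{-\alpha(1-\zeta)}\right).$$

For large $A$, the product of these factors over $m\ge m_0$ is bounded uniformly in $t$. By (a), $q(m,t)\le q(m,0)\le Cm^{-d(1-\zeta)}$, so $H_{m_0}\le Cm_0^{2d\zeta}$. Thus $H_r\le Ct^{-2dA\zeta}$ for every $r$. Substitute this in (16) and replace $\zeta$ by $\zeta/(2dA)$. ∎

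### Proof of Proposition 3.2(c)

Let $\alpha>2$. For a box $Q$, let $\Gamma(Q)\ge0$ be the maximum of $-\epsilon(L)$ over the lower subsets $L$ of $Q$.

Dudley (1979) proved that Gaussian white noise on the unit square is almost surely unbounded on the lower sets. By symmetry and the Gaussian zero-one law, it is unbounded in both directions. Approximate lower sets by unions of cells of a fixed fine grid in the first two coordinates. The central limit theorem then gives

$$\Gamma(Q)/\sqrt{|Q|}\to\infty\quad\text{in probability, as the shortest side of }Q\text{ tends to }\infty.\tag{17}$$

**Lemma 5.2.** *Let $V^{-1/2}\le t\le1$ and $D_t=\{z\in[r]^d:z_1\cdots z_d\le t^{-2}\}$. For every $N$ and $1\le K\le\ell(t)/t$,*

$$f(K;-t,D_t)\le C_N\left(t+\frac{K\wedge t^{-1}}{\sqrt V}\right)^N.$$

*Proof.* Let $\kappa$ be the point of $[t^{-1/2},t^{-1}]$ nearest to $K$. Put

$$k=\lfloor2\log_2\kappa\rfloor,\qquad J=\lfloor\log_2r\rfloor,\qquad m=\Big\lfloor\frac{\min(k,dJ-k)}{2d}\Big\rfloor.$$

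Then

$$e^{-m}\le C\big(1/\kappa+\kappa/\sqrt V\big)^c\le C\big(t+(K\wedge t^{-1})/\sqrt V\big)^{c/2}.$$

It therefore suffices to prove, for each $N$, that $f(K)\le e^{-Nm}$ when $m$ is large.

Set $y=m2^{k/2}$. We have $K\le C_1y$ for a constant $C_1\ge1$, since either $K\le\kappa$, or $\kappa=1/t$ and $\ell(t)\le Cm$.

Use the cells $Q_x$ with $R=2$. Choose $x^0$ with $|x^0|=k$ and coordinates differing by at most one, and let $x^i=x^0+i(e_1-e_2)$ for $0\le i<m$. These indices are pairwise incomparable, their coordinates lie in $[m,J]$, and $L_{x^i}\subset D_t$.

The set $L'=\bigcup_i(L_{x^i}\setminus Q_{x^i})$ is a lower set disjoint from these $m$ cells. Adding a lower subset of each cell gives a lower set of size at most $m2^k$. Since $tm2^k\le y$, the event defining $f(K)$ implies

$$\sum_i\Gamma(Q_{x^i})\le\epsilon(L')+(C_1+1)y.$$

Fix $\nu\in(2,\alpha)$ and a large $A\ge C_1$. By (14), the probability that $\epsilon(L')\ge Ay$ while $\max_{L'}\epsilon\le C_1y$ is at most

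$$e^{-cA^2m}+\big(C2^{-k(\nu-2)/2}\big)^{cA/C_1}.$$

Since $k\ge m$, this is at most $e^{-Nm}/2$ when $A$ and $m$ are large.

If instead $\epsilon(L')<Ay$, at least half of the cells satisfy $\Gamma(Q_{x^i})\le2(A+C_1+1)2^{k/2}$. These events are independent. By (17), each has probability at most some $\pi_m\to0$. So this case has probability at most $2^m\pi_m^{m/2}\le e^{-Nm}/2$. ∎

We now prove the three assertions of (c). Fix $\beta<\alpha/2$ and $\zeta>0$ with $\beta'=\beta(1-\zeta)>1$. For any drift $h\ge-t$, part (a) bounds the factor $H$ of Lemma 5.1 by

$$H\le C+C|D|\,t^{2\beta'}.\tag{18}$$

*Negative drift.* Take $h=-t$ and $D=D_t$. Since $|D_t|\le Ct^{-2}\log^{d-1}(e/t)$, (18) gives $H\le C$. Use Lemma 5.2 with $N\zeta=\alpha+1$ for $K\le\ell(t)/t$, and $f\le1$ for larger $K$. This yields

$$q(r,-t)\le C\Big(t^{\alpha+1}+t^\alpha(t\sqrt V)^{-\alpha-1}+(t/\ell(t))^\alpha\Big)\le C(t/\ell(t))^\alpha.$$

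*Drift $-u/\sqrt V$.* Take $D=[r]^d$, so that $H\le C_u$. Lemma 5.2 and monotonicity in $D$ give

$$f(K)\le C_{N,u}(K/\sqrt V)^N,\qquad K\ge1.\tag{19}$$

By (17), $f(w\sqrt V)\to0$ for every fixed $w$. In the sum $\sum_K(K/\sqrt V)^{-\alpha}f(K)^\zeta$, the terms with small $K/\sqrt V$ are controlled by (19), and those with large $K/\sqrt V$ by $f\le1$. So the sum tends to zero, and $q(r,-u/\sqrt V)=o(V^{-\alpha/2})$.

*Positive drift.* Take $h=t$ and $D=[r]^d$. By monotonicity in the drift, $H\le C$ and (19) holds with $u=1$. Apply (14) with $x=tV/2$ and $y=tV/A$. For $A=A(N)$ large, it gives $f(tV/A)\le C(t\sqrt V)^{-N}$. Taking the geometric mean with (19),

$$f(K)\le C\big(K/(tV)\big)^{N/2},\qquad 1\le K\le tV/A.$$

With $N\zeta>2\alpha$, Lemma 5.1 gives $q(r,t)\le C(tV)^{-\alpha}$. ∎

## References

Andersen, E. S. (1953). On the fluctuations of sums of random variables, *Mathematica Scandinavica*, 1, 263–285.

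Csáki, E., Khoshnevisan, D. and Shi, Z. (2000). Boundary crossings and the distribution function of the maximum of Brownian sheet, *Stochastic Processes and their Applications*, 90, 1–18.

Doney, R. A. (1989). On the asymptotic behaviour of first passage times for transient random walk, *Probability Theory and Related Fields*, 81, 239–246.

Dudley, R. M. (1979). Lower layers in $R^2$ and convex sets in $R^3$ are not GB classes, *Probability in Banach Spaces II*, Lecture Notes in Mathematics, 709, 97–102.

Durrett, R. (1980). Conditioned limit theorems for random walks with negative drift, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 52, 277–287.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions, *Annals of Statistics*, 47(5), 2440–2471. Numbering as in arXiv:1708.09468.

Kabluchko, Z. and Tarasov, A. (2026). Absorption Probabilities for Random Convex Hulls: Distribution-Freeness via the Wall-Crossing Method, arXiv:2608.16752.

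Nagaev, S. V. (1979). Large deviations of sums of independent random variables, *Annals of Probability*, 7(5), 745–789.

Qian, J. and Jia, J. (2012). On Pattern Recovery of the Fused Lasso, arXiv:1211.5194.

Rinaldo, A. (n.d.). Corrections to Properties and Refinements of the Fused Lasso, note.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*, Wiley.

Rojas, C. R. and Wahlberg, B. (2014). On Change Point Detection Using the Fused Lasso Method, arXiv:1401.5408.

Sharpnack, J., Rinaldo, A. and Singh, A. (2012). Sparsistency of the Edge Lasso over Graphs, *Proceedings of AISTATS*.

Tibshirani, R. J., Hoefling, H. and Tibshirani, R. (2011). Nearly-Isotonic Regression, *Technometrics*, 53(1), 54–61.

Zhang, T. (2026). Elementwise Error, Risk, and Level-Set Geometry for Two-Dimensional Total Variation Denoising, arXiv:2611.40270.
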